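# Quadrature Limits the Convergence Rate of Likelihood-Based Density Estimation with Bivariate Penalized Splines: Lower Bounds for $C^1$ Splines of Degree Five and Higher

Claude

*Autonomous unpublished manuscript*

*Abstract:* Likelihood-based density estimators on irregular domains are analyzed with an exact normalizing integral but computed with a quadrature rule. We show that this substitution changes the convergence rate of the estimator of Das, Yu, Wang and Wang, which uses nine nodes per triangle. We consider $C^1$ splines of degree $m\ge5$, quasi-uniform triangulations, positive weights, smooth positive densities and deterministic tuning. A fixed rule that integrates quadratics retains Stone's squared-error rate $n^{-(m+1)/(m+2)}$ on all such triangulations if and only if it is exact to degree $2m$. We identify the additional error term and give a matching upper bound under stability and sample-size conditions. With nine nodes per triangle, however they are placed, the worst-case rate is never faster than $n^{-11/13}$. For quintic splines, the nine-point conical Gauss rule and a penalty parameter at most of the order of the fourth power of the mesh size, the best rate is exactly $n^{-1/2}$ instead of $n^{-6/7}$, and the estimated gradient is inconsistent, for every nonuniform density.

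*Key words and phrases:* Bivariate splines; Density estimation; Lower bounds; Numerical integration; Triangulations.

## 1 Introduction

Splines over triangulations allow a density estimator to respect rivers, holes and coastlines. When the spline models the logarithm of the density, the likelihood contains an integral with no closed form. The estimator that reaches the user therefore depends on a quadrature rule as well as on the mesh and the penalty.

Let $X_1,\dots,X_n$ be a sample from a density $f_0=\exp(g_0)$ on a planar domain. Penalized likelihood estimation of $g_0$ was developed by Silverman (1982) and Gu and Qiu (1993), and was adapted to complicated domains by Ferraccioli et al. (2021). Das et al. (2024) use the bivariate penalized splines over triangulations (BPST) of Lai and Wang (2013). Building on Huang and Su (2021), they state the squared-error bound

$$
h^{2m+2}+\lambda+\frac1{n\ell^2},\qquad \ell=\max(h,\lambda^{1/4}),\tag{1.1}
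$$

for degree $m$, mesh size $h$ and penalty parameter $\lambda$. Suitable tuning turns (1.1) into the optimal rate $n^{-(m+1)/(m+2)}$ of Stone (1982). This theory assumes exact integration. Their algorithm uses a Gaussian rule with nine nodes per triangle, and they recommend $C^1$ splines with $m\ge5$.

Quadrature in likelihoods is standard, from Berman and Turner (1992) to Škorňa and Machalová (2026). The closest analysis known to us is that of Simpson et al. (2016), who bound its effect on the posterior of a log-Gaussian Cox process for a given data set. In finite element theory, exactness of degree $2m-2$ preserves the energy-norm rate for second-order elliptic problems (Ciarlet, 1978, Section 4.1). These are upper bounds for approximating a fixed problem. They do not determine the statistical rate when the sample, the spline space and the rule change together.

This article determines how much of (1.1) survives quadrature. If the rule has degree of exactness $p$, the term to be added is

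$$
h^{2k}(h/\ell)^4,\qquad k=\min\{(p+1-m)_+,\ m+1\}.\tag{1.2}
$$

We prove an upper bound under stability and sample-size conditions. The matching lower bound holds on every quasi-uniform mesh for conical Gauss rules, and on a simple refinement of any such mesh for other rules. Thus degree $2m$ is needed, and raising the spline degree with a fixed rule can lower the rate.

Two further results concern nine nodes. First, adapting the nodes to each triangle cannot restore Stone's rate. Second, an explicit $C^1$ quintic spline shows that the conical Gauss rule biases the lightly penalized estimate of every nonuniform density, on every quasi-uniform mesh. The main obstacle in these proofs is that $C^1$ continuity couples neighboring triangles, so local quadrature errors could cancel.

Our upper bound uses the convexity argument of Huang and Su (2021). Testing a rule on the square of a polynomial that vanishes at its nodes is classical (Stroud, 1971). So is the observation that under-integration creates spurious modes in finite element methods.

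Section 2 defines the computed estimator, and Section 3 states the results. Section 4 draws consequences for implementation, and Section 5 lists open questions. The proofs are in the Appendix.

## 2 Density Estimation via Bivariate Splines and Quadrature

### 2.1 Penalized likelihood estimator with quadrature

Let $\triangle_n$ be a triangulation of $\Omega$ with longest edge $h$ and $N_n$ triangles. Write $A_T$ for the area of a triangle $T$, $x_T$ for its centroid, and $\mathbb P_j$ for the polynomials of degree at most $j$. Fix $m\ge5$, and let $\mathcal S=\mathcal S^1_m(\triangle_n)$ be the space of $C^1$ functions that belong to $\mathbb P_m$ on each triangle. Put

$$
\mathcal E(g,s)=\int_\Omega(g_{11}s_{11}+2g_{12}s_{12}+g_{22}s_{22}),\qquad \mathcal E(g)=\mathcal E(g,g),
$$

where subscripts denote derivatives. A quadrature rule and its remainder are written

$$
Q_T(u)=\sum_j\omega_{Tj}u(z_{Tj}),\quad R_T(u)=\int_Tu-Q_T(u),\quad Q=\sum_TQ_T,\quad R=\sum_TR_T .
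$$

Let $P_ns=n^{-1}\sum_is(X_i)$ and $Ps=\int f_0s$. The computed estimator is

$$
\hat g_n\in\arg\min_{g\in\mathcal S}\{-P_ng+Q(e^g)+\lambda\mathcal E(g)\},\qquad \hat f_n=\exp(\hat g_n).\tag{2.1}
$$

Every minimizer satisfies the score equation

$$
Q\{(\hat f_n-f_0)s\}+2\lambda\mathcal E(\hat g_n,s)=R(f_0s)+(P_n-P)s,\qquad s\in\mathcal S.\tag{2.2}
$$

The term $R(f_0s)$ is the source of the new bias. The rule must integrate $f_0s$ accurately for every spline $s$, including splines that oscillate on the scale of the mesh.

Our lower bounds apply to every minimizer, and we set all losses to $\infty$ if there is none. For $\lambda>0$, a minimizer exists whenever the sample mean is interior to the convex hull of the nodes, since the convex objective then tends to infinity along every ray.

### 2.2 Quadrature rules over a triangulation

A *fixed rule* is obtained by mapping one rule $\hat Q$ on $\hat T=\{x_1,x_2\ge0,\ x_1+x_2\le1\}$ affinely to each triangle, with any ordering of the vertices. Its *degree* is the largest $p$ such that its remainder $\hat R$ vanishes on $\mathbb P_p$.

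Write $x=\sigma(1-t,t)$, so that $dx=\sigma\,d\sigma\,dt$ on $[0,1]^2$. The *conical Gauss rule* is the product of the $\nu$-point Gauss rules for the measures $\sigma\,d\sigma$ and $dt$. It has $\nu^2$ nodes and degree $2\nu-1$. For $\nu=3$ its degree is five. No nine-point rule has higher degree, because some nonzero cubic vanishes at any nine points. Das et al. do not list their nodes, so we treat both this rule and arbitrary ones.

We also use the *$\theta$-split* of a triangulation, for $0<\theta<1$. Inside each triangle, place a copy shrunk about the centroid by the factor $1-\theta$. Join corresponding vertices, and cut each of the three resulting trapezoids by a diagonal. This replaces each triangle by seven, leaves $h$ unchanged, and preserves quasi-uniformity for fixed $\theta$.

## 3 Theoretical Results

We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. Positive constants $c,C$ may depend on $\Omega$, $m$, $g_0$, the fixed rule if there is one, and the constants in the hypotheses. They do not depend on $n$, $h$ or $\lambda$. The following assumptions hold throughout.

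**Assumption 1.** The domain $\Omega$ is a bounded connected Lipschitz polygon, possibly with holes. The observations are i.i.d. with density $f_0=\exp(g_0)$, where $g_0\in W^{m+1}_\infty(\Omega)$.

**Assumption 2.** For a fixed $\beta$, every triangle of $\triangle_n$ contains a disk of radius $h/\beta$.

**Assumption 3.** The triangulations and $\lambda=\lambda_n\ge0$ are deterministic, with $h\to0$, $\lambda\to0$ and $nh^2\to\infty$.

**Assumption 4.** The rule is deterministic, $z_{Tj}\in T$, $\omega_{Tj}>0$ and $\sum_j\omega_{Tj}=A_T$.

Assumptions 1–3 describe the setting of Das et al., and imply $N_n\asymp h^{-2}$. Assumption 4 allows the nodes and weights to depend on the triangle, the mesh and $n$.

We consider the $L_2$ error and the penalized loss to which (1.1) refers:

$$
\varepsilon_n=\|\hat g_n-g_0\|_2,\qquad \mathcal D_n=\varepsilon_n^2+\lambda\mathcal E(\hat g_n).
$$

Finitely many smooth densities suffice for the worst-case lower bounds. Fix a nonzero $\psi\in C_c^\infty(\Omega)$ with $\int\psi=0$ and $|\psi|\le1/2$. Let $\mathcal F$ consist of the densities proportional to

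$$
\exp(a^\top x)\quad(a\in\mathbb N_0^2,\ a_1+a_2\le m),\qquad \exp(x_1^{m+1}),\qquad 1\pm\psi .
$$

For a loss $L_n$, we write $L_n\succeq a_n$ if

$$
\max_{f_0\in\mathcal F}\Pr\nolimits_{f_0}(L_n\ge c\,a_n)\to1\quad\text{for some }c>0 .
$$

This excludes any faster $O_p$ rate for at least one member of $\mathcal F$. If $L_n\succeq a_n$ and $L_n\succeq b_n$, then $L_n\succeq a_n+b_n$.

### 3.1 Convergence rates for a fixed rule

For a fixed rule of degree $p\ge2$, take $k$ from (1.2) and set

$$
\rho_n=h^{2m+2}+\lambda+\frac1{n\ell^2}+h^{2k}\Big(\frac h\ell\Big)^4 .
$$

**Theorem 1.** *Consider a fixed rule of degree $p\ge2$. Suppose that $\lambda\ge h^4$, or that no nonzero element of $\mathbb P_m$ vanishes at all nodes of $\hat Q$. There are $c_0,C>0$ such that, if $\rho_n\le c_0\ell^2$ for large $n$, then with probability tending to one $\hat g_n$ exists, is unique, and satisfies $\mathcal D_n\le C\rho_n$.*

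The condition $\rho_n\le c_0\ell^2$ plays the role of condition (3.2) of Das et al. The matching lower bound needs neither this condition nor the stability hypothesis.

**Theorem 2.** *Consider either*

1. *a conical Gauss rule with $\nu\ge3$, on any triangulations satisfying Assumptions 2–3; or*
2. *any fixed rule of degree $p\ge2$, on the $\theta$-splits of such triangulations, where $\theta$ is fixed and lies outside a finite set determined by the rule and $m$.*

*Then*

$$
\mathcal D_n\succeq\rho_n,\qquad
\varepsilon_n^2\succeq h^{2m+2}+\lambda^2+\frac1{n\ell^2}+h^{2k}\Big(\frac h\ell\Big)^8 .
$$

Together, the two theorems characterize the rules that preserve Stone's rate.

**Corollary 1.** *If $p\ge2m$ and*

$$
h\asymp n^{-1/(2m+4)},\qquad \lambda\lesssim h^{2m+2},\tag{3.1}
$$

*then $\mathcal D_n=O_p(n^{-(m+1)/(m+2)})$. If $2\le p<2m$, then in the settings of Theorem 2 every tuning has*

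$$
\mathcal D_n\succeq n^{-\max\{2/3,\ k/(k+1)\}},\qquad
\varepsilon_n^2\succeq n^{-\max\{4/5,\ k/(k+1)\}}.
$$

*Both exponents are strictly smaller than $(m+1)/(m+2)$.*

### 3.2 Lower bounds for arbitrary nodes

Nodes tailored to the mesh might exploit the smoothness of the splines. The next theorem limits the possible gain on every mesh.

**Theorem 3.** *Consider any rule satisfying Assumption 4.*

*(a) Let $1\le d\le m-2$ be an integer and $j=\max(2d+4-m,1)$. If every triangle with a boundary edge has fewer than $(d+1)(d+2)/2$ nodes, then*

$$
\varepsilon_n^2\succeq\lambda^2+\frac1{n\ell^2}+h^{2j+1}\Big(\frac h\ell\Big)^8,
\quad\text{and hence}\quad
\varepsilon_n^2\succeq n^{-\max\{4/5,\ (2j+1)/(2j+3)\}} .
$$

*In particular, Stone's rate is unattainable with fewer than $m(m-1)/2$ nodes per triangle. With at most nine nodes per triangle, $\varepsilon_n^2\succeq n^{-11/13}$ for every $m\ge5$.*

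*(b) Suppose that each $\triangle_n$ has a triangle with two boundary edges and fewer than $m(m-1)/2$ nodes. Under the tuning (3.1), $\varepsilon_n\to\infty$ in probability for every $f_0$.*

Part (b) applies, for example, to any nine-point rule on a square grid whose cells are cut by parallel diagonals.

### 3.3 The nine-point Gauss rule

For quintic splines, the loss of accuracy affects every nonuniform density.

**Theorem 4.** *Let $m=5$, use the conical Gauss rule with $\nu=3$, and suppose that $\lambda\lesssim h^4$. For every nonconstant $f_0$ there is $c>0$ such that, with probability tending to one,*

$$
\|\nabla\hat g_n-\nabla g_0\|_2\ge c,\qquad \varepsilon_n^2\ge c\Big(h^2+\frac1{nh^2}\Big).
$$

The behavior of this rule can now be summarized. It has $k=1$ for $m=5$, and $k=0$ for $m\ge6$.

**Case 1: $\lambda\lesssim h^4$ and $m=5$.** Theorem 4 gives $\varepsilon_n^2\gtrsim n^{-1/2}$. This order is attained with $h\asymp n^{-1/4}$ and $\lambda=Kh^4$. Indeed, $\rho_n/\ell^2\le C/K+o(1)$, so Theorem 1 applies when the constant $K$ is large. The tuning (3.1), which yields $n^{-6/7}$ with exact integration, now gives $\varepsilon_n^2\gtrsim n^{-1/7}$.

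**Case 2: $\lambda\lesssim h^4$ and $m\ge6$.** Theorem 2 gives $\varepsilon_n^2\succeq1$. The proof shows that the estimator is inconsistent even for the uniform density.

**Case 3: unrestricted $\lambda$.** The best order of $\rho_n$ is $n^{-2/3}$. By Theorems 1 and 2, $\mathcal D_n=O_p(n^{-2/3})$ holds for all $f_0$ if and only if $\lambda\asymp n^{-2/3}$ and $h^{2k+4}\lesssim n^{-4/3}$. This requires $N_n\gtrsim n^{4/9}$ triangles for $m=5$, and $N_n\gtrsim n^{2/3}$ for $m\ge6$.

## 4 Implementation details

The rule should be chosen together with the spline degree. For $m=5$ and $\lambda\lesssim h^4$, the conical Gauss rules give the following bounds.

| Nodes per triangle | $p$ | $k$ | Lower bound for $\varepsilon_n^2$ | Shown to be attained |
|---|---|---|---|---|
| 9 | 5 | 1 | $n^{-1/2}$ | yes |
| 16 | 7 | 3 | $n^{-3/4}$ | no |
| 25 | 9 | 5 | $n^{-5/6}$ | no |
| 36 | 11 | 6 | $n^{-6/7}$ | yes |

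In general, $\nu=m+1$ restores Stone's rate. A fixed rule of degree $2m$ needs at least $\dim\mathbb P_m$ nodes, which is 21 for quintics.

Another common nine-point rule applies the three-point Gauss–Legendre rule in both $\sigma$ and $t$, treating the Jacobian as part of the integrand. Its degree is four. Theorem 2 therefore gives inconsistency on the $\theta$-splits described there whenever $\lambda\lesssim h^4$, already for $m=5$.

## 5 Conclusions and discussions

For $C^1$ splines of degree at least five, the optimal rate of the BPST density estimator does not carry over to its nine-node implementation. A rule of degree $2m$ repairs this and increases the number of nodes by a factor independent of $n$.

Several questions remain open. We do not know whether the exponent $11/13$ is sharp for mesh-adapted rules, or whether the two middle rates in the table are attained. The results do not cover cubic splines, for which Das et al. also report good performance, or tuning by cross-validation. They are asymptotic, and we have not measured the effect at small sample sizes.

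## A Appendix

### A.1 Technical lemmas

Throughout, $n$ is large. We write $|u|_{i,\infty}$ for the largest supremum norm of a derivative of order $i$, and $b_1,b_2,b_3$ for barycentric coordinates. For polynomials $q$ of bounded degree, scaling gives the inverse inequalities

$$
\|q\|_{\infty,T}\asymp h^{-1}\|q\|_{2,T}\asymp h^{-2}\|q\|_{1,T},\qquad \|\nabla q\|_{2,T}\le Ch^{-1}\|q\|_{2,T}.
$$

By Assumption 4, it follows that $Q(|s|)\le C\|s\|_1$ and $Q(s^2)\le C\|s\|_2^2$ for $s\in\mathcal S$.

We construct splines from the *Argyris data* of degree $m$ (see Ciarlet, 1978, for $m=5$). These consist of:

- the derivatives of order at most two at the vertices;
- the values at $m-5$, and the normal derivatives at $m-4$, equally spaced interior points of each edge;
- the values on a symmetric interior lattice that is unisolvent for $\mathbb P_{m-6}$.

If the data on a closed edge vanish, the polynomial is divisible by the square of that edge's equation. A count then shows that the data determine a unique element of $\mathbb P_m$, and that any assignment of data on $\triangle_n$ defines an element of $\mathcal S$.

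On a triangle of any shape and diameter $L$, pulling back to $\hat T$ gives

$$
\|q\|_{\infty,T}\le C_m\max\{|q|,\ L|\nabla q|,\ L^2|\nabla^2q|\},\qquad q\in\mathbb P_m,\tag{A.1}
$$

where each quantity on the right is evaluated at the points carrying data of that order. Under Assumption 2, tangential derivatives are controlled by the univariate data on the edge, so normal derivatives suffice at the edge points. By Taylor's theorem, the Argyris interpolant $I$ then satisfies

$$
|g-Ig|_{i,\infty,T}\le Ch^{m+1-i}|g|_{m+1,\infty,T},\qquad i=0,1,2.\tag{A.2}
$$

For $\varphi\in C_c^\infty(\Omega)$ and $v\in\mathcal S$, integration by parts gives $\mathcal E(v,I\varphi)=\int v\Delta^2\varphi+\mathcal E(v,I\varphi-\varphi)$. Hence

$$
|\mathcal E(v,I\varphi)|\le C\big(|\varphi|_{4,\infty}+h^{m-3}|\varphi|_{m+1,\infty}\big)\|v\|_{1,U},\tag{A.3}
$$

where $U$ is the union of the triangles meeting the support of $\varphi$.

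From now on, put

$$
\tilde g=Ig_0,\qquad v=\hat g_n-\tilde g\in\mathcal S,\qquad \delta=\|\tilde g-g_0\|_\infty\le Ch^{m+1}.
$$

Then $\mathcal E(\tilde g)\le C$, and $\delta=0$ when $g_0$ is affine.

The first lemma controls the exponential without a bound on $\|\hat g_n\|_\infty$.

**Lemma 1.** *We have $Q(\hat f_n)=1$ and $0\le Q(|\hat f_n-f_0|)\le R(f_0)+C(\varepsilon_n+\delta)$.*

*Proof.* Taking $s=1$ in (2.2) gives $Q(\hat f_n-f_0)=R(f_0)$, that is, $Q(\hat f_n)=1$. Thus $Q(|\hat f_n-f_0|)=R(f_0)+2Q\{(f_0-\hat f_n)_+\}$. Finally, $(f_0-\hat f_n)_+\le f_0|\hat g_n-g_0|\le C(|v|+\delta)$. ∎

**Lemma 2.** *For the conical Gauss rule there are $\alpha_1,\alpha_2>0$ such that, if $w\in\mathbb P_{2\nu}$ has homogeneous part $H$ of degree $2\nu$, then*

$$
\hat R(w)=\alpha_1\int_0^1H(1-t,t)\,dt+\alpha_2H(-1,1).
$$

*In particular, $\hat R(q^2)>0$ whenever $q$ has degree exactly $\nu$.*

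*Proof.* Let $G_1$ and $G_0$ be the Gauss rules in $\sigma$ and $t$. On polynomials of degree at most $2\nu$, their remainders equal the coefficient of the power $2\nu$ times positive constants $\alpha_1$ and $\kappa$, respectively. The lower-degree part of $w$ is integrated exactly, and the coefficient of $t^{2\nu}$ in $H(1-t,t)$ is $H(-1,1)$. With $J=\int_0^1H(1-t,t)\,dt$, we get

$$
\hat R(w)=\{G_1(\sigma^{2\nu})+\alpha_1\}J-G_1(\sigma^{2\nu})\{J-\kappa H(-1,1)\}.
$$

Take $\alpha_2=\kappa G_1(\sigma^{2\nu})$. ∎

The next lemma is the key to Theorem 4. It attaches to each affine function a quintic whose Argyris data depend only on the gradient of that function, and whose quadrature error has a fixed sign.

**Lemma 3.** *Let $u$ be affine on $T$, with vertex values $y_1,y_2,y_3$ whose mean is $\bar y$. With $\chi(t)=4t^3-3t^4$ and indices modulo three, define*

$$
r_{T,u}=\sum_{i=1}^3(u-y_i)\chi(b_i)-36\sum_{i=1}^3(y_i-\bar y)\,b_ib_{i+1}^2b_{i+2}^2 .
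$$

*(i) At each vertex, $r_{T,u}$ has value zero, gradient $\nabla u$ and Hessian zero. At each edge midpoint, its gradient is $-\frac78\nabla u$.*

*(ii) For the conical Gauss rule with $\nu=3$,*

$$
Q_T(r_{T,u})=\int_Tr_{T,u}=0,\qquad R_T(u\,r_{T,u})\le-cA_T\sum_i(y_i-\bar y)^2 .
$$

*Proof.* (i) At vertex $i$, the function $r_{T,u}-(u-y_i)$ vanishes to third order, because $\chi(1)=1$, $\chi'(1)=0$ and $\chi(t)=O(t^3)$. On the edge $b_3=0$, the identity $\chi'(t)=12t^2(1-t)$ gives

$$
\begin{aligned}
\nabla r_{T,u}={}&\{\chi(b_1)+\chi(b_2)\}\nabla u\\
&+12b_1^2b_2^2\{(y_2-y_1)\nabla b_1+(y_1-y_2)\nabla b_2+(y_1+y_2-2y_3)\nabla b_3\}.
\end{aligned}
$$

The last bracket equals $-2\nabla u$, since $\sum_i\nabla b_i=0$. At the midpoint the coefficient of $\nabla u$ is therefore $5/8-3/2=-7/8$. The other edges follow by symmetry.

(ii) The integral of $r_{T,u}$ is a symmetric linear function of $y$ that vanishes when $u$ is constant, so it is zero. The rule is exact on quintics, so $Q_T(r_{T,u})=0$ as well. We may therefore assume $\bar y=0$.

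By affine invariance, take $T=\hat T$ and $(b_1,b_2,b_3)=(x_1,x_2,1-x_1-x_2)$. The quadratic form $y\mapsto\hat R(u\,r_{T,u})$ is invariant under exchanging $y_1$ and $y_2$. It is thus diagonal in the basis $(-1,-1,2)/3$, $(1,-1,0)$, and it suffices to check these two vectors.

The homogeneous part of degree six of $u\,r_{T,u}$ is $-3H$, where

$$
H=u^2\sum_ib_i^4+12\,u\,b_1b_2b_3\sum_iy_ib_{i+1}b_{i+2},\qquad u=\sum_iy_ib_i,
$$

and $b_3$ is now replaced by $-x_1-x_2$. Substitute $(b_1,b_2,b_3)=(1-t,t,-1)$ and put $\tau=t(1-t)$. Then $\sum_ib_i^4=2(1-\tau)^2$ and $b_1b_2b_3=-\tau$. The integrals of $\tau,\tau^2,\tau^3$ over $[0,1]$ are $1/6$, $1/30$ and $1/140$. We obtain:

| $y$ | $u$ | $\sum_i y_ib_{i+1}b_{i+2}$ | $H(1-t,t)$ | $\int_0^1H(1-t,t)\,dt$ | $H(-1,1)$ |
|---|---|---|---|---|---|
| $(-1,-1,2)/3$ | $-1$ | $(1+2\tau)/3$ | $2+10\tau^2$ | $7/3$ | $0$ |
| $(1,-1,0)$ | $1-2t$ | $1-2t$ | $2-24\tau+66\tau^2-8\tau^3$ | $1/7$ | $8$ |

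Lemma 2 gives $\hat R(H)>0$ in both cases. ∎

### A.2 Lemmas providing sufficient conditions for lower bounds

The lemmas in this section hold for every rule satisfying Assumption 4.

**Lemma 4.** *For every $f_0$, with probability tending to one,*

$$
\varepsilon_n+\delta+|R(f_0)|\ge\frac{c}{\ell\sqrt n}.
$$

*In particular, the uniform density gives $\varepsilon_n^2\succeq1/(n\ell^2)$.*

*Proof.* Let $0\le\varphi\le1$ be smooth, supported in the unit disk, and equal to one on the disk of radius $1/2$. Put $\varphi_i(x)=\varphi\{(x-x^{(i)})/(K\ell)\}$ and $s_i=I\varphi_i$. By (A.2), we can fix $K$ so that $\|s_i-\varphi_i\|_\infty\le1/2$. Choose a number of centers $x^{(i)}$ of order $\ell^{-2}$ such that the disks $U_i$ of radius $(K+1)\ell$ about them are disjoint and lie in $\Omega$.

By (A.3), $\lambda|\mathcal E(v,s_i)|\le C\|v\|_{1,U_i}$. Define the deterministic numbers $a_i=Q(f_0s_i)+2\lambda\mathcal E(\tilde g,s_i)$. Equation (2.2) and Lemma 1 give

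$$
Z:=\sum_i|P_ns_i-a_i|\le C\{\varepsilon_n+\delta+|R(f_0)|\}.
$$

For $Y_i=(P_n-P)s_i$, we have $\mathrm EY_i^2\asymp\ell^2/n$. Since $n\ell^2\ge1$, we also have $\mathrm EY_i^4\le C\ell^4/n^2$. Hölder's inequality yields $\mathrm E|Y_i|\ge c\ell/\sqrt n$. A centered variable satisfies $\mathrm E|Y|\le2\mathrm E|Y-a|$ for every constant $a$, so $\mathrm EZ\ge c/(\ell\sqrt n)$.

Changing one observation changes $Z$ by at most $C/n$. The Efron–Stein inequality gives $\operatorname{Var}Z\le C/n=o\{(\mathrm EZ)^2\}$, and Chebyshev's inequality completes the proof. ∎

**Lemma 5.** *We have $\varepsilon_n^2\succeq h^{2m+2}+\lambda^2$ and $\mathcal D_n\succeq\lambda$.*

*Proof.* First let $g_0=x_1^{m+1}+\text{const}$. On a disk of radius $h/\beta$, its squared $L_2$ distance from $\mathbb P_m$ is $ch^{2m+4}$. Summing over the triangles gives $\varepsilon_n^2\ge ch^{2m+2}$.

For the same $g_0$, choose $\varphi\in C_c^\infty(\Omega)$ with $\int g_0\varphi_{11}=1$. Then

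$$
1=\int(g_0-\hat g_n)\varphi_{11}+\int(\hat g_n)_{11}\varphi\le C\{\varepsilon_n+\mathcal E(\hat g_n)^{1/2}\},
$$

so $\mathcal D_n\ge c\lambda$.

It remains to show $\varepsilon_n\succeq\lambda$. Fix a small $\eta>0$. By the first step and Lemma 4, we need only treat those $n$ for which $h^{m+1}\le\eta\lambda$ and $\lambda\sqrt n\ge1/\ell$. For $t=-1,0,1$, let $f^t\propto1+t\psi$ and $g^t=\log f^t$. Put

$$
G=g^1+g^{-1}-2g^0=\log(1-\psi^2)\in C_c^\infty(\Omega),\qquad s=IG.
$$

Under each $f^t$, the event $|(P_n-P)s|\le\eta\lambda$ has probability tending to one. We claim that, for at least one $t$, this event forces $\varepsilon_n>\eta\lambda$.

Otherwise, for each $t$ there is a sample in the event with $\varepsilon_n\le\eta\lambda$. Lemma 1 gives $R(f^t)\ge-C\eta\lambda$. Since $R(f^0)=0$ and $R(f^1)=-R(f^{-1})$, it follows that $|R(f^t)|\le C\eta\lambda$. Lemma 1 then gives $Q(|\hat f_n-f^t|)\le C\eta\lambda$. By (A.2) and (A.3), $\mathcal E(\hat g_n,s)=\mathcal E(g^t,G)+o(1)$. Thus (2.2) implies

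$$
|R(f^ts)-2\lambda\mathcal E(g^t,G)|\le\{C\eta+o(1)\}\lambda,\qquad t=-1,0,1.
$$

The second difference in $t$ annihilates $R(f^ts)$ and leaves $\mathcal E(G)\le C\eta+o(1)$. Since $\mathcal E(G)>0$, this is impossible for small $\eta$. ∎

The quadrature bias is detected through the following condition.

**Condition B$(j,M)$.** There are $s_1,\dots,s_M\in\mathcal S$ and $u_1,\dots,u_M\in\mathbb P_j$ such that:

- the supports of the $s_i$ have disjoint interiors and diameters at most $Ch$;
- $|s_i|+|u_i|\le C$ on the support of $s_i$;
- $|R(u_is_i)|\ge ch^2$.

**Lemma 6.** *Suppose that B$(j,M)$ holds with $0\le j\le m$, and with $M\asymp h^{-2}$ if $j=0$. Then*

$$
\mathcal D_n\succeq Mh^{2j+2}(h/\ell)^4,\qquad \varepsilon_n^2\succeq Mh^{2j+2}(h/\ell)^8 .
$$

*For $j=0$, the bounds hold at the uniform density.*

*Proof.* The densities $f_a\propto\exp(a^\top x)$ in $\mathcal F$ satisfy $\partial^\alpha f_a=a^\alpha f_a$. The matrix $(a^\alpha)$, indexed by these $a$ and by $|\alpha|\le m$, is invertible because the triangular lattice is unisolvent for $\mathbb P_m$. All derivatives of $h^ju_i$ are bounded on the support of $s_i$. Matching Taylor polynomials of degree $m$ at a point of that support gives bounded coefficients $c_{ia}$ with

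$$
h^ju_i=\sum_ac_{ia}f_a+O(h^{m+1})\quad\text{on the support of }s_i .
$$

Since $j\le m$, it follows that $\sum_a|R(f_as_i)|\ge ch^{j+2}$. Hence one of these densities, which we take as $f_0$, satisfies $\sum_i|R(f_0s_i)|\ge cMh^{j+2}$. For $j=0$, the uniform density has this property directly.

With suitable signs, $s=(h\sqrt M)^{-1}\sum_i\pm s_i$ satisfies

$$
\|s\|_2\le C,\qquad R(f_0s)\ge cB,\qquad\text{where } B=\sqrt M\,h^{j+1}.
$$

If $B\le1/(\ell\sqrt n)$, Lemma 4 proves the result. Otherwise, Chebyshev's inequality shows that the right side of (2.2) is at least $cB/2$ with probability $1-O(\ell^2)$.

Because $g_0$ is affine, $v=\hat g_n-g_0$ and $\mathcal E(v)=\mathcal E(\hat g_n)$. If $j\ge1$, then $B\le Ch$, so we may assume $\varepsilon_n\le h$. In that case $\|v\|_\infty\le C$, and $|Q\{(\hat f_n-f_0)s\}|\le C\varepsilon_n$. If $j=0$, the same inequality follows from Lemma 1, since $\|s\|_\infty\le C$ and $R(f_0)=0$. Thus (2.2) gives

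$$
cB\le\varepsilon_n+\lambda h^{-2}\mathcal E(v)^{1/2}.
$$

The right side is at most $2(\ell/h)^2\mathcal D_n^{1/2}$. By the inverse inequality, it is also at most $C(\ell/h)^4\varepsilon_n$. ∎

### A.3 Validation of Condition B

#### A.3.1 Conical Gauss rules

Let $\nu\ge3$ and $k\le m$. We verify B$(k,M)$ with $M\asymp h^{-2}$.

For an interior edge $[a,b]$, let $\phi_a,\phi_b$ be the piecewise affine hat functions of its endpoints. Let $z$ be the signed distance to its line, divided by $h$. Put

$$
s=\phi_a^2\phi_b^2\,z^{2\nu-4-k},\qquad u=z^k .
$$

The degree of $s$ is $2\nu-k=\min(m,2\nu)\ge5$, so the exponent of $z$ is positive. The function $s$ is supported on the two triangles adjacent to $[a,b]$ and vanishes to second order on their other edges. It is $C^1$ across $[a,b]$ because $\phi_a^2\phi_b^2$ is continuous and $z$ vanishes there. Hence $s\in\mathcal S$.

On either triangle, $us$ equals $(b_1b_2b_3^{\nu-2})^2$ times a positive constant of order one, where $b_3$ vanishes on $[a,b]$. By Lemma 2, both triangles contribute at least $ch^2$ to $R(us)$, whatever the vertex orderings.

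Each triangle has between one and three neighbors across edges. A maximal family of nonoverlapping adjacent pairs therefore has size of order $h^{-2}$.

#### A.3.2 Arbitrary fixed rules

Let $p\ge2$ and $k\le m$. We verify B$(k,M)$ with $M\asymp h^{-2}$ on the $\theta$-split.

Choose a monomial of degree $p+1$ with nonzero remainder. Factor it as $\hat uw_0$, with $\deg\hat u=k$ and $\deg w_0\le m$. Subtract from $w_0$ its affine interpolant at the vertices, and call the result $\hat w$. Since $k+1\le p$, we still have $\hat R(\hat u\hat w)\ne0$, and $\hat w$ vanishes at the vertices.

Consider the $\theta$-split of $\hat T$, with inner triangle $T'$. Transport $\hat u,\hat w$ to polynomials $u,w$ by the affine map that defines the rule on $T'$. Let $s$ have the Argyris data of $w$ on the closed triangle $T'$, and zero data elsewhere. Then $s=w$ on $T'$, and $s$ and $\nabla s$ vanish on $\partial\hat T$.

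We claim that $s$ stays bounded as $\theta\to0$. Consider an edge of length $L$ that is not an edge of $T'$. All its value data vanish, including those at its endpoints, and the derivative data at the endpoints are bounded. After the edge is parametrized by $[0,1]$, all univariate data are $O(L)$. The tangential derivative is therefore $O(1)$, even if $L$ is small. The normal data on this edge are zero, and on the edges of $T'$ we have $\nabla s=\nabla w$. Thus the full gradient is bounded at all edge points carrying derivative data, and (A.1) proves the claim.

The six outer triangles have total area $O(\theta)$. Hence the remainder on the split triangle is

$$
R(us)=(1-\theta)^2\hat R(\hat u\hat w)+O(\theta).
$$

With unnormalized normals, the linear systems defining $s$ have coefficients rational in $\theta$ and are nonsingular on $(0,1)$. So $R(us)$ is a rational function of $\theta$ with a nonzero limit at zero, and it has finitely many zeros. There are only finitely many choices of diagonals and vertex orderings. Fix $\theta$ outside all the corresponding zero sets.

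Now map $s$ and $u$ affinely to each triangle of the original mesh, and extend $s$ by zero. This gives Condition B.

#### A.3.3 Arbitrary nodes

Under the hypothesis of Theorem 3(a), we verify B$(j,M)$ with $M\asymp h^{-1}$.

Let $T$ have the boundary edge $b_3=0$. Since $T$ has fewer than $\dim\mathbb P_d$ nodes, some $q\in\mathbb P_d$ with $\|q\|_{\infty,T}=1$ vanishes at all of them. Then

$$
R_T(b_1^2b_2^2q^2)=\int_Tb_1^2b_2^2q^2\ge ch^2 .
$$

Expand $q^2$ in monomials of $(x-x_T)/h$. The coefficients are bounded, so some monomial $\mu$ satisfies $|R_T(b_1^2b_2^2\mu)|\ge ch^2$. Because $2d\le j+m-4$, we can write $\mu=uw$ with monomials $u\in\mathbb P_j$ and $w\in\mathbb P_{m-4}$.

The function $s=b_1^2b_2^2w\,1_T$ vanishes to second order on the other two edges of $T$, so it lies in $\mathcal S$. At least $c/h$ triangles have a boundary edge, which gives Condition B.

### A.4 Proofs of Theorems 1–4 and Corollary 1

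**Proof of Theorem 1.** Put $\|s\|_\lambda^2=\|s\|_2^2+\lambda\mathcal E(s)$. We first show that, for $s\in\mathcal S$,

$$
\|s\|_\infty\le C\ell^{-1}\|s\|_\lambda,\tag{A.4}
$$

$$
\|s\|_\lambda^2\le C\{Q(s^2)+\lambda\mathcal E(s)\},\tag{A.5}
$$

$$
|R(f_0s)|\le C\{h^{m+1}+h^k(h/\ell)^2\}\|s\|_\lambda .\tag{A.6}
$$

If $\ell=h$, (A.4) is an inverse inequality. Otherwise it follows from the Gagliardo–Nirenberg inequality on a planar Lipschitz domain, $\|s\|_\infty\le C\{\|s\|_2^{1/2}\mathcal E(s)^{1/4}+\|s\|_2\}$.

If the nodes determine $\mathbb P_m$, (A.5) follows from equivalence of norms on $\hat T$. Suppose instead that $\lambda\ge h^4$, and let $l_T$ be the affine Taylor polynomial of $s$ at $x_T$. Then $\|l_T\|_{2,T}\le C\|s\|_{2,T}$ and

$$
\sum_T\|s-l_T\|_{2,T}^2\le Ch^4\mathcal E(s).
$$

Since $p\ge2$, we have $\|l_T\|_{2,T}^2=Q_T(l_T^2)\le2Q_T(s^2)+C\|s-l_T\|_{2,T}^2$. Summing over $T$ proves (A.5).

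For (A.6), let $q\in\mathbb P_i$ with $i\le m$, and let $0\le j\le m+1$. Suppose that $j=0$ or $i+j-1\le p$. Subtracting from $f_0$ its Taylor polynomial of degree $j-1$ (nothing if $j=0$) gives $|R_T(f_0q)|\le Ch^j\|q\|_{1,T}$. The choice $(i,j)=(m,k)$ proves (A.6) when $\ell=h$. When $\ell^4=\lambda$, apply this choice to $s-l_T$, and apply $(i,j)=(1,\min(p,m+1))$ to $l_T$. This gives

$$
|R(f_0s)|\le Ch^{k+2}\mathcal E(s)^{1/2}+C(h^p+h^{m+1})\|s\|_2 .
$$

Since $p\ge k+2$ and $\ell\le1$, (A.6) follows.

Next we bound $W=\sup_{\|s\|_\lambda\le1}|(P_n-P)s|$. Let $\xi_i$ represent the functional $s\mapsto s(X_i)-Ps$ in the inner product of $\|\cdot\|_\lambda$. Then $\|\xi_i\|_\lambda\le C/\ell$ by (A.4), and $\mathrm E\langle\xi_i,s\rangle_\lambda^2\le C\|s\|_\lambda^2$. We have

$$
W^2=n^{-2}\sum_i\|\xi_i\|_\lambda^2+n^{-2}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle_\lambda .
$$

The first term is at most $C/(n\ell^2)$. The second is centered, with variance at most $C/(n^2\ell^2)$. Hence $W^2\le C/(n\ell^2)$ with probability tending to one.

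On this event, take $s\in\mathcal S$ with $\|s\|_\infty\le1$. The derivative of the objective at $\tilde g+s$ in the direction $s$ is

$$
Q\{e^{\tilde g}(e^s-1)s\}+2\lambda\mathcal E(s)+Q\{(e^{\tilde g}-f_0)s\}+2\lambda\mathcal E(\tilde g,s)-R(f_0s)-(P_n-P)s .
$$

By (A.2), (A.5) and (A.6), this is at least $c\|s\|_\lambda^2-C\rho_n^{1/2}\|s\|_\lambda$. Fix $K>C/c$. For small $c_0$, (A.4) gives $\|s\|_\infty\le1$ on the sphere $\|s\|_\lambda=K\rho_n^{1/2}$, so the derivative is positive on that sphere.

The objective is strictly convex by (A.5). It therefore has a unique minimizer, and $\|v\|_\lambda\le K\rho_n^{1/2}$. Finally, $\mathcal D_n\le C(\|v\|_\lambda^2+\delta^2+\lambda)\le C\rho_n$. ∎

**Proof of Theorem 2.** Lemmas 4 and 5 supply the first three terms in each bound. If $k=m+1$, the fourth term is dominated by the first. If $k\le m$, it follows from Lemma 6 and Sections A.3.1–A.3.2. ∎

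**Proof of Corollary 1.** If $p\ge2m$, then $k=m+1$ and $\hat Q(q^2)=\int_{\hat T}q^2$ for $q\in\mathbb P_m$. The nodes therefore determine $\mathbb P_m$. Under (3.1), $\rho_n\asymp h^{2m+2}=o(\ell^2)$, so Theorem 1 applies.

If $p<2m$, then $k\le m$. When $\ell=h$, both bounds in Theorem 2 contain $h^{2k}+1/(nh^2)\gtrsim n^{-k/(k+1)}$. When $\ell^4=\lambda$, they contain $\ell^4+1/(n\ell^2)\gtrsim n^{-2/3}$ and $\ell^8+1/(n\ell^2)\gtrsim n^{-4/5}$, respectively. ∎

**Proof of Theorem 3.** (a) The first bound follows from Lemmas 4–6 and Section A.3.3. The second follows by separating $\ell=h$ from $\ell^4=\lambda$, as above. Taking $d=m-2$ gives $j=m$, and $(2m+1)/(2m+3)<(m+1)/(m+2)$. For nine nodes take $d=3$, which gives $j\le5$.

(b) Let $T$ be the given triangle, and let $b_3$ vanish on its interior edge. Since $\dim\mathbb P_{m-2}=m(m-1)/2$, some nonzero $q\in\mathbb P_{m-2}$ vanishes at the nodes of $T$. The spline $s=b_3^2q\,1_T\in\mathcal S$ vanishes at every node of $Q$. Normalize it so that $\|s\|_2=1$. The score equation reduces to $P_ns=2\lambda\mathcal E(\hat g_n,s)$, so

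$$
|P_ns|\le C\lambda h^{-4}\|\hat g_n\|_2 .
$$

The variable $s(X_1)$ has variance of order one and third absolute moment $O(1/h)$. The Berry–Esseen theorem gives

$$
\Pr\big(|P_ns|\le\sqrt{h/n}\big)\le C\sqrt h+\frac{C}{h\sqrt n}\to0 .
$$

Outside this event, no minimizer exists if $\lambda=0$. If $\lambda>0$, then (3.1) gives

$$
\|\hat g_n\|_2\ge\frac{c\,h^{9/2}}{\lambda\sqrt n}\ge c\,h^{9/2-m}\to\infty .\qquad∎
$$

**Proof of Theorem 4.** Let $s$ be the quintic spline with the following Argyris data: value zero, gradient $\nabla f_0$ and Hessian zero at each vertex, and normal derivative equal to $-7/8$ times that of $f_0$ at each edge midpoint. Put $u_T(x)=\nabla f_0(x_T)^\top(x-x_T)$. Lemma 3 and (A.1) give

$$
\|s-r_{T,u_T}\|_{\infty,T}\le Ch^2,\qquad \|s\|_\infty\le Ch,\qquad |Q_T(s)|\le Ch^2A_T .\tag{A.7}
$$

Since $R_T(s)=0$, we have $R_T(f_0s)=R_T(u_Tr_{T,u_T})+O(h^3A_T)$. Lemma 3(ii) and Assumption 2 then yield

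$$
-R(f_0s)\ge ch^2\|\nabla f_0\|_2^2-Ch^3\ge c_1h^2\tag{A.8}
$$

for some $c_1>0$. Moreover, $(P_n-P)s=O_p(h/\sqrt n)=o_p(h^2)$.

Suppose that $\|\nabla v\|_2\le\eta$ for a small constant $\eta$. We show that the left side of (2.2) is then at most $Ch^2(\eta+h)$ in absolute value.

Put $w=e^v$, and write $\operatorname{osc}_T$ for oscillation on $T$. The inverse inequalities give $\operatorname{osc}_Tv\le C\|\nabla v\|_{2,T}\le C$. Consequently,

$$
\max_Tw\le C\min_Tw,\qquad A_T\operatorname{osc}_Tw\le Ch\int_T|\nabla w| .\tag{A.9}
$$

Since $Q(e^{\tilde g}w)=1$, it follows that $\|w\|_1\le C$. Let $\bar w$ be the mean of $w$ over $\Omega$. The planar Sobolev–Poincaré inequality gives

$$
\|w-\bar w\|_2\le C\|\nabla w\|_1\le C\eta\|w\|_2 .
$$

For small $\eta$ this implies $\|w\|_2\le C$, and hence $\|\nabla w\|_1+\|w-\bar w\|_1\le C\eta$. By (A.9),

$$
1=Q(e^{\tilde g}w)=\int f_0w+O(h)=\bar w+O(\eta+h).
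$$

Thus $\|w-1\|_1+\|\nabla w\|_1\le C(\eta+h)$.

Write $\hat f_n-f_0=F+O(h^6)w$, where $F=f_0(w-1)$. By (A.7) and (A.9),

$$
|Q_T(Fs)|\le|F(x_T)|\,|Q_T(s)|+ChA_T\operatorname{osc}_TF\le Ch^2\int_T(|w-1|+|\nabla w|).
$$

Summing gives $|Q\{(\hat f_n-f_0)s\}|\le Ch^2(\eta+h)$. Also $\mathcal E(s)^{1/2}\le C/h$ and $\mathcal E(\hat g_n)^{1/2}\le C(1+\eta/h)$. Since $\lambda\lesssim h^4$, we get $\lambda|\mathcal E(\hat g_n,s)|\le Ch^2(\eta+h)$, as required.

For small $\eta$, these bounds contradict (2.2) and (A.8) on the event $|(P_n-P)s|\le c_1h^2/2$. Hence $\|\nabla v\|_2>\eta$ with probability tending to one. By (A.2) and the inverse inequality, this gives $\|\nabla\hat g_n-\nabla g_0\|_2\ge\eta/2$ and $\varepsilon_n\ge ch$.

Finally, $\ell\asymp h$ and $\delta+|R(f_0)|\le Ch^6$, which is negligible compared with $\varepsilon_n$. Lemma 4 therefore gives $\varepsilon_n\ge c/(h\sqrt n)$ with probability tending to one. ∎
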